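# Null Solutions of Symmetric Convex Programs for Multicategory Discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear program of Bennett and Mangasarian for discriminating between $k$ disjoint finite sets in $R^n$ has a null solution exactly when all the sets have the same mean. We determine whether a different program can do better. The programs allowed have a finite convex objective that is continuous in the data, unchanged by relabeling the sets, and coercive in the thresholds. For $n\ge2$, such a program can avoid the null solution on all data if and only if $k$ is not a prime power.

Suppose $k$ is a power of a prime $p$ and the sets have a common size $m$ divisible by $p$ (by 4 if $p=2$). Then every such program has null solutions on a set of codimension at most $n(k-1)$, which is the codimension attained by Bennett and Mangasarian. As $m$ runs through the powers of $p$, the number of programs needed so that one of them is always non-null grows linearly in $m$. For prime $k$ we find this number exactly in infinitely many dimensions, including $n=3$. For two sets of equal size $m\ge2$ and $n\ge2$, one program suffices if and only if $n=2$ and $m$ is odd.

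## 1 Introduction

Let $\mathcal A^1,\dots,\mathcal A^k$, $k\ge2$, be disjoint nonempty finite sets in $R^n$, with sizes $m^i$ and means $\mu^i$. Bennett and Mangasarian [3] discriminate between them by the function $\max_i\,(xw^i-\gamma^i)$. They find it by a single linear program, which minimizes

$$f_0(\mathcal A,w,\gamma)=\sum_{i\ne j}\frac1{m^i}\sum_{x\in\mathcal A^i}\bigl(1-x(w^i-w^j)+\gamma^i-\gamma^j\bigr)_+ .\tag{1}$$

A solution with $w^1=\dots=w^k$ is called null, and it treats all points of $R^n$ alike. The weights $1/m^i$ were chosen to make this rare. By Theorem 2.3 of [3], it happens exactly when $\mu^1=\dots=\mu^k$, a condition of codimension $n(k-1)$. Our question is whether other weights, another loss, or an entirely different convex program can make the null solution rarer still, or remove it.

The earlier results known to us concern particular programs. The two-category case of (1) is treated in [4]. Rifkin, Pontil and Verri [13] characterize the null solutions of the support vector machine. Mangasarian, Setiono and Wolberg [11] exclude them for two sets by solving $2n$ linear programs, each of which prescribes the sign of one coordinate and so treats the two labels differently. We give bounds for all continuous convex programs that treat the labels alike. The answer depends on the arithmetic of $k$: the null solution is unavoidable for $2,3,4,5,7,8$ or $9$ categories, and avoidable for $6$ or $10$.

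The role of prime powers in equivariant topology goes back to Özaydin [12]. We use two later results of this kind: an index estimate of Blagojević, Lück and Ziegler [5], and an existence theorem of Avvakumov, Karasev and Skopenkov [1]. Avvakumov and Kudrya [2] apply such an existence theorem to fair division in a way similar to ours. The estimate of [5] falls short of our exact counts by a factor of about $p/(p-1)$. We close this gap by a computation on nested clusters of points, a construction familiar from the work of Cohen [7].

Section 2 reduces convex programs to equivariant maps in Theorem 2.1. Theorem 2.2 is the lower bound for prime powers. Theorem 2.3 gives, for every other $k$, a linear program that is never null and that coincides with (1) unless two means are close. Section 3 counts the programs needed when one is not enough, and settles when one is enough for two categories.

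Our notation is as follows. Adding a common affine function to all $k$ pieces does not change the classification, so we take

$$w\in V=\Bigl\{w\in(R^n)^k:\sum_i w^i=0\Bigr\},\qquad \gamma\in W=\Bigl\{\gamma\in R^k:\sum_i\gamma^i=0\Bigr\}.$$

Thus $\dim V=n(k-1)$, and a null solution has $w=0$. The average of the $\mu^i$ is $\bar\mu$. The space of injective maps from a finite set $I$ to $R^n$ is $F(R^n,I)$, written $F(R^n,N)$ when $|I|=N$. The space of all data $\mathcal A=(\mathcal A^1,\dots,\mathcal A^k)$ is $\mathcal X$, with different size vectors lying in different components. The data with all sizes equal to $m$ form the $nkm$-dimensional manifold $\mathcal X_m=F(R^n,km)/(S_m)^k$. The symmetric group $S_k$ acts on $\mathcal X$, $V$ and $W$ by relabeling. Maps are continuous, and (co)homology has coefficients in $\mathbb F_p$ unless otherwise stated.

Two standard facts are used repeatedly.

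**(F1)** $F(R^n,N)$ has an $S_N$-equivariant deformation retraction onto a finite free complex of dimension $(n-1)(N-1)$ [6].

**(F2)** For a finite group $G$, a free $G$-complex of dimension at most $c+1$ maps equivariantly to any $c$-connected $G$-space. If its dimension is at most $c$, any two such maps are equivariantly homotopic.

## 2 Occurrence and Elimination of the Null Solution

We first specify the programs to which (1) is compared.

**Definition 2.1 (Symmetric Convex Program)** *A symmetric convex program on $\mathcal X$ or $\mathcal X_m$ is a problem $\min_{(w,\gamma)\in V\times W}f(\mathcal A,w,\gamma)$ in which*

*(i) $f$ is real-valued, jointly continuous, and convex in $(w,\gamma)$;*

*(ii) $f(\sigma\mathcal A,\sigma w,\sigma\gamma)=f(\mathcal A,w,\gamma)$ for all $\sigma\in S_k$;*

*(iii) for each $\mathcal A$, $f(\mathcal A,0,\gamma)\to\infty$ as $\|\gamma\|\to\infty$.*

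*Its null set consists of the data $\mathcal A$ for which some $(0,\gamma)$ is a minimizer.*

**Remark 2.1** *The definition covers (1), with these or any other continuous positive symmetric weights. It also covers multinomial logistic regression and the usual soft-margin multicategory support vector machines. It assumes no invariance under motions of $R^n$, and no relation between $f$ and classification errors.*

The possible null sets have a simple description.

**Theorem 2.1 (Characterization of Null Sets)** *For a subset $Z$ of $\mathcal X$ or $\mathcal X_m$, the following are equivalent:*

*(a) $Z$ is the null set of a symmetric convex program.*

*(b) $Z$ is the zero set of an $S_k$-equivariant map $\varphi$ into $V$.*

*(c) $Z$ is the null set of (1) applied to the translated sets $\mathcal A^i+v^i(\mathcal A)$, for some $S_k$-equivariant map $v$ into $V$.*

**Proof.** (a) ⇒ (b). Put $g=f+\|w\|_2^2$ and fix $\mathcal A$. Since $f(\mathcal A,\cdot)$ has an affine minorant, any recession direction of a level set of $g(\mathcal A,\cdot)$ has zero $w$-component. By (iii) it is then zero. So the level sets are compact and minimizers exist. By strict convexity in $w$ they all have the same $w$-component. Call it $\varphi(\mathcal A)$. It is equivariant by (ii).

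For continuity, choose $R$ such that $g(\mathcal A,z)>g(\mathcal A,0)$ whenever $\|z\|=R$. This inequality persists for nearby data, whose minimizers therefore lie in the ball of radius $R$. Limits of minimizers are minimizers, so $\varphi$ is continuous.

If $z=(0,\gamma)$ minimizes $f$, it minimizes $g$. Conversely, if it minimizes $g$, then for any $z'=(w',\gamma')$ and $0<\lambda<1$,

$$0\le g(\mathcal A,z+\lambda(z'-z))-g(\mathcal A,z)\le\lambda\bigl(f(\mathcal A,z')-f(\mathcal A,z)\bigr)+\lambda^2\|w'\|_2^2 .$$

Dividing by $\lambda$ and letting $\lambda\to0$ shows that $z$ minimizes $f$. Hence $Z=\varphi^{-1}(0)$.

(b) ⇒ (c). Dropping the positive parts in (1) gives

$$f_0(\mathcal A,w,\gamma)\ge k(k-1)-k\sum_i\mu^iw^i ,$$

with equality near the origin. This recovers the criterion of [3], whether or not the sets are disjoint: (1) has a null solution exactly when all the means agree. Now set

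$$v^i=\varphi^i-(\mu^i-\bar\mu).\tag{2}$$

The translated sets have means $\bar\mu+\varphi^i$, and these agree exactly when $\varphi=0$.

(c) ⇒ (a). The translated objective satisfies (i)–(iii). $\square$

To force a zero of $\varphi$ we use the following estimate from [5]. Its short proof is included for completeness.

**Lemma 2.1 (Index Estimate)** *Let $n\ge2$, and let a nontrivial elementary abelian $p$-group $G$ act on $F(R^n,G)$ by translating the indices. Then $H^d(BG)\to H^d(F(R^n,G)/G)$ is injective for $d\le d_0:=(n-1)|G|(1-1/p)$.*

**Proof.** The cohomology of $F(R^n,G)$ lies in degrees $j(n-1)$. In such a degree it is a direct sum indexed by the partitions of $G$ into $|G|-j$ blocks, and $G$ permutes the summands as it permutes the partitions [5, Theorem 3.1]. A $G$-invariant partition consists of the cosets of a subgroup, so it has $j=0$ or $j\ge|G|(1-1/p)$. In positive degrees below $d_0$, the cohomology is therefore a sum of modules induced from proper subgroups.

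Let $\xi\in H^*(BG)$ be the product of the Euler classes of all nontrivial characters of $G$, taken real if $p=2$ and complex otherwise. It is a nonzero element of the polynomial subring, so it is not a zero divisor. It restricts to zero on every proper subgroup.

Consider the Serre spectral sequence of $F(R^n,G)/G\to BG$. By Shapiro's lemma, $\xi$ annihilates the rows strictly between $0$ and $d_0$. The differentials are $H^*(BG)$-linear, so these rows send no nonzero differential to the bottom row. Differentials from higher rows reach the bottom row only in degrees above $d_0$. $\square$

**Theorem 2.2 (Unavoidability of the Null Solution)** *Let $n\ge2$, let $k$ be a power of a prime $p$, and let $q$ be the largest power of $p$ dividing $m$. Suppose that $t\ge1$ satisfies*

$$t\,n(k-1)\le(n-1)\,kq\,(1-1/p).\tag{3}$$

*Then the null sets of any $t$ symmetric convex programs on $\mathcal X_m$ have a nonempty intersection, of covering dimension at least $nkm-tn(k-1)$. Condition (3) holds for $t=1$ whenever $q\ge3$.*

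**Proof.** Identify the labels with an elementary abelian group $E$ of order $k$. Let $H$ be an elementary abelian group of order $q$, and put $G=E\times H$. Index the $km$ points by $I=G\times\{1,\dots,m/q\}$, the label of a point being its $E$-coordinate. Then $G$ acts freely on $F(R^n,I)$, and $H$ only reorders the points within each set.

By Theorem 2.1 the programs give a $G$-equivariant map $F(R^n,I)\to V^t$, where $G$ acts on $V$ through $E$. This is a section of a vector bundle of rank $D=tn(k-1)$ over $M=F(R^n,I)/G$. Its zero set $Z$ is locally homeomorphic to the intersection of the null sets.

Since $E$ is transitive on the labels, $V^t$ has no nonzero $G$-fixed vector. Its Euler class in $H^D(BG)$ is thus a product of nonzero linear forms in the polynomial subring, and is nonzero. By (3) and Lemma 2.1, it remains nonzero on $F(R^n,G)/G$.

There is an equivariant map $F(R^n,G)\to F(R^n,I)$. It replaces each point by $m/q$ points along a fixed direction, with spacing equal to the least distance in the configuration divided by $3m$. Hence the Euler class is nonzero on $M$.

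The Euler class vanishes on $M\setminus Z$, so $H^D(M,M\setminus Z)\ne0$. The manifold $M$ is $\mathbb F_p$-orientable because $G$ is a $p$-group. Duality gives

$$\check H_c^{\,nkm-D}(Z)\cong H_D(M,M\setminus Z)\ne0 .$$

Therefore $Z$ is nonempty and $\dim Z\ge nkm-D$.

Finally, $q\ge3$ implies $q(1-1/p)\ge2$, and $2(n-1)k\ge n(k-1)$. $\square$

The null set of (1) in $\mathcal X_m$ is a submanifold of codimension $n(k-1)$. So, for prime power $k$ and $q\ge3$, **no symmetric convex program has a null set of smaller dimension than that of (1)**. Theorem 2.4 of [3] states that the null solution of (1) is never its only solution. Under the same conditions, this nonuniqueness is essential: a symmetric convex program that always has a unique solution must sometimes return the null one.

**Remark 2.2** *The hypotheses matter. In each of the following cases, subtracting the average from the stated vectors gives a nonvanishing $\varphi$. If $n=1$, use the least point of each set. If continuity is dropped, use the lexicographically least point. If the program may depend on an ordering of each set, use the first point. If the sizes are not all equal, use $m^i$ times a fixed nonzero vector. If label symmetry is dropped, use $i$ times that vector.*

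For the remaining values of $k$ we use the following theorem of [1]; see also [2, Theorem 1.2].

**(F3)** If $k$ is not a prime power, every finite free $S_k$-complex maps equivariantly to $(R^2)^k$ minus the diagonal $\{(x,\dots,x)\}$.

**Theorem 2.3 (Elimination of the Null Solution)** *Let $n\ge2$ and $\delta>0$, and suppose $k$ is not a prime power. There is an equivariant map $v:\mathcal X\to V$ such that the linear program (1), applied to the sets $\mathcal A^i+v^i(\mathcal A)$, has no null solution for any $\mathcal A\in\mathcal X$. Moreover $v(\mathcal A)=0$, so that the program is exactly (1), whenever the means are pairwise at least $\delta$ apart.*

**Proof.** We may treat each total size $s=\sum_i m^i$ separately. Let $\psi^i(\mathcal A)\in R^N$ list the averages over $\mathcal A^i$ of all monomials of degrees $1,\dots,s$. Write $\psi^i=(\mu^i,\eta^i)$, with the linear monomials first. The sets are disjoint, so some polynomial of degree less than $s$ equals 1 on $\mathcal A^i$ and 0 on the other sets. The $\psi^i$ are therefore distinct, and $\psi$ is an equivariant map into $F(R^N,k)$.

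By (F1) and (F3), followed by the inclusion $R^2\subset R^n$ and subtraction of the average, there is an equivariant map $g:F(R^N,k)\to V\setminus\{0\}$.

Let $U$ be the open set of data whose means are pairwise distinct. On $U$, the maps $g(\mu,\lambda\eta)$, $0\le\lambda\le1$, join $g(\psi)$ to $g(\mu,0)$. Next consider the two maps

$$\mu\mapsto g(\mu,0),\qquad \mu\mapsto(\mu^i-\bar\mu)_i$$

from $F(R^n,k)$ to $V\setminus\{0\}$. The target is $(n(k-1)-2)$-connected, and $(n-1)(k-1)\le n(k-1)-2$ because $k\ge3$. By (F1) and (F2), the two maps are equivariantly homotopic. Concatenating gives an equivariant homotopy $h_\lambda:U\to V\setminus\{0\}$ with $h_0=g(\psi)$ and $h_1=(\mu^i-\bar\mu)_i$.

Let $\rho(\mathcal A)$ be the least distance between two means, and put $\tau=\min\{1,(2\rho/\delta-1)_+\}$. Define $\varphi(\mathcal A)=h_{\tau(\mathcal A)}(\mathcal A)$ on $U$, and $\varphi=g(\psi)$ elsewhere. This is continuous because $\tau=0$ where $\rho\le\delta/2$. It is equivariant and never zero, and it equals $(\mu^i-\bar\mu)_i$ where $\rho\ge\delta$. The translations (2) have the required properties. $\square$

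**Corollary 2.1** *For $n\ge2$, a symmetric convex program on $\mathcal X$ with empty null set exists if and only if $k$ is not a prime power.*

**Remark 2.3** *Theorem 2.3 is an existence statement, and we claim no efficient way to compute $v$. The translations also cannot be uniformly bounded. Suppose $\|v\|\le R$ everywhere. Choose sets with equal means whose points are so far apart that they stay disjoint under all translations $u\in V$ with $\|u\|\le R$. Brouwer's theorem gives $u=-v(\mathcal A+u)$, and the program then has a null solution at $\mathcal A+u$.*

## 3 The Number of Programs Needed

When one program is not enough, one can solve several and keep a non-null answer. Let $\nu(k,n,m)$ be the least number of symmetric convex programs on $\mathcal X_m$ whose null sets have empty intersection. By Theorem 2.1, it is the least $t$ for which there is an equivariant map $\mathcal X_m\to V^t\setminus\{0\}$, and the programs can always be taken to be translated copies of (1).

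**Theorem 3.1 (Linear Growth)** *Let $n\ge2$, and let $k$ and $m$ be powers of the same prime $p$. Then*

$$\left\lfloor\frac{(n-1)km(1-1/p)}{n(k-1)}\right\rfloor+1\;\le\;\nu(k,n,m)\;\le\;\left\lfloor\frac{(n-1)(km-1)}{n(k-1)}\right\rfloor+1 .\tag{4}$$

**Proof.** The lower bound is Theorem 2.2. For the upper bound, suppose $tn(k-1)>(n-1)(km-1)$. By (F1) and (F2) there is a map $F(R^n,km)\to V^t\setminus\{0\}$ that is equivariant for $(S_m)^k\rtimes S_k$, with $(S_m)^k$ acting trivially on the target. It descends to $\mathcal X_m$. $\square$

We now show that the upper bound is exact for prime $k=p$ in suitable dimensions. Let $T=\mathbb Z/p$ permute the labels cyclically. Put $\epsilon=1$ if $p=2$ and $\epsilon=2$ otherwise. Let $L$ be the standard character of $T$, of real dimension $\epsilon$, and let $y\in H^\epsilon(BT)$ be its Euler class. Call a finite free $T$-complex $Y$ of dimension $\epsilon j$ **full** if $y^j\ne0$ in $H^*(Y/T)$.

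**Lemma 3.1 (Products of Full Complexes)** *Let $\Sigma$ be a second copy of $\mathbb Z/p$, and let $j,\ell\ge1$. Let $B$ be a full $\Sigma$-complex of dimension $b=\epsilon\ell(p-1)$, and let $Y$ be a full $T$-complex of dimension $d=\epsilon j$. Let $\Sigma$ act on $Y^p$ by cyclic shifts, and let $T$ act on it diagonally. If*

$$\binom{j+\ell-1}{\ell-1}\not\equiv0\pmod p,\tag{5}$$

*then the $T$-complex $(B\times Y^p)/\Sigma$ is full.*

**Proof.** The group $G=\Sigma\times T$ acts freely on $B\times Y^p$. With $J=\ell(p-1)+pj$, we must show that $y^J\ne0$ on the quotient.

We first reduce to a model. Form $D_d$ from $p$ copies of the unit ball of $L^j$, indexed by $T$, by identifying their boundaries. Let $T$ act on both the index and the ball. This is a $(d-1)$-connected free $T$-complex. The sum $[D_d]$ of the $p$ balls is an invariant cycle mod $p$. Since invariant chains of a free complex correspond to chains of its quotient, it gives a cycle $[D_d/T]$. The projection $D_d\to L^j$ has one orbit of zeros, which is transverse, so $\langle y^j,[D_d/T]\rangle=1$.

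By (F2) there is a cellular $T$-map $Y\to D_d$. As $Y$ is full, it carries some invariant $d$-cycle $u$ to a nonzero multiple of $[D_d]$. Likewise a cellular $\Sigma$-map $B\to D_b$ carries some invariant $b$-cycle $u'$ to a nonzero multiple of $[D_b]$. The $G$-invariant cycle $u'\times u\times\dots\times u$ then maps to a nonzero multiple of $[D_b]\times[D_d]^p$. Let $\zeta$ be the cycle of $(D_b\times D_d^p)/G$ corresponding to this last product. It suffices to prove $\langle y^J,\zeta\rangle\ne0$.

Let $x\in H^\epsilon(B\Sigma)$ be the analogue of $y$. As a representation of $G$, the space $L^p$ is $L$ tensored with the regular representation of $\Sigma$. Its Euler class is

$$Q=\prod_{c\in\mathbb F_p}(y+cx)=y^p-x^{p-1}y .$$

The projection $D_b\times D_d^p\to(L^j)^p$ vanishes exactly on $D_b\times T^p$, where $T$ stands for the centers of the balls. Near this set it is the projection onto the normal coordinates. Hence, for a homogeneous polynomial $h(x,y)$ of degree $\ell(p-1)$,

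$$\langle Q^jh,\zeta\rangle=\bigl\langle h,[(D_b\times T^p)/G]\bigr\rangle .$$

The right side is a sum over the $G$-orbits in $T^p$. A free orbit contributes zero, because $h$ restricts to zero on the trivial group. Since $T$ acts freely on $T^p$, any other orbit has stabilizer generated by $(1,c)\in\Sigma\times T$ for some $c\in\mathbb F_p$. For each $c$, the fixed points of $(1,c)$ are the $p$ arithmetic progressions with one particular difference, and they form a single orbit. On this stabilizer $y$ restricts to $cx$, so the orbit contributes $h(1,c)$. Thus

$$\langle Q^jh,\zeta\rangle=\sum_{c\in\mathbb F_p}h(1,c).\tag{6}$$

Now divide $y^J$ by $Q^j$ as polynomials in $y$. The remainder is homogeneous of degree $J$ and has $y$-degree below $pj$. It is therefore divisible by $x^{\ell(p-1)+1}$, which vanishes on the $b$-dimensional complex $D_b/\Sigma$. The quotient is the polynomial part of $y^{\ell(p-1)}\bigl(1-(x/y)^{p-1}\bigr)^{-j}$, namely

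$$h=\sum_{i=0}^{\ell}\binom{j+i-1}{i}x^{i(p-1)}y^{(\ell-i)(p-1)} .$$

In $\mathbb F_p$, the sum $\sum_c c^{(\ell-i)(p-1)}$ equals $-1$ for $i<\ell$ and $0$ for $i=\ell$. By (6) and (5),

$$\langle y^J,\zeta\rangle=-\sum_{i=0}^{\ell-1}\binom{j+i-1}{i}=-\binom{j+\ell-1}{\ell-1}\ne0 .\qquad\square$$

**Theorem 3.2 (Exact Number of Programs)** *Let $k=p$ be prime and let $m$ be a power of $p$. Suppose that $n=2^r+1$ if $p=2$, and that $n=2cp^r+1$ with $1\le c<p$ if $p$ is odd, where $r\ge0$. In particular, $n=3$ is allowed for every prime. Then*

$$\nu(k,n,m)=\left\lfloor\frac{(n-1)(km-1)}{n(k-1)}\right\rfloor+1 .$$

**Proof.** In both cases $n-1=\epsilon\ell$, where $\ell=cp^r$ and $1\le c<p$. For $m=1,p,p^2,\dots$ we construct a full $T$-complex $Y_m$ of dimension $(n-1)(pm-1)$, together with a $T$-map $Y_m\to\mathcal X_m$.

Let $B\subset F(R^n,p)$ be the complex given by (F1). It is full by Lemma 2.1 with $G=\mathbb Z/p$. Take $Y_1=B$, and then

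$$Y_{pm}=(B\times Y_m^p)/\Sigma .$$

This has dimension $(n-1)(p-1)+p(n-1)(pm-1)=(n-1)(p^2m-1)$, as required. In Lemma 3.1 we have $j=\ell(pm-1)$, so the coefficient in (5) is $\binom{\ell pm-1}{\ell-1}$. The last $r+1$ base-$p$ digits of $\ell pm-1$ all equal $p-1$, and $\ell-1<p^{r+1}$. By Lucas's theorem (5) holds, so $Y_{pm}$ is full.

A point of $B\times Y_m^p$ supplies $p$ distinct centers and $p$ data sets in $\mathcal X_m$. Around each center take the open ball whose radius is one third of the least distance between centers. Place the $i$th data set in the $i$th ball, using a fixed homeomorphism from $R^n$ onto the open unit ball followed by scaling and translation. Then unite the sets that carry the same label. This map is $\Sigma$-invariant and $T$-equivariant, so it gives the required map $Y_{pm}\to\mathcal X_{pm}$.

Suppose now that $tn(p-1)\le(n-1)(pm-1)$. As a representation of $T$, $V^t$ is a sum of nontrivial characters. Its Euler class is a nonzero multiple of $y^{tn(p-1)/\epsilon}$, which is nonzero on $Y_m/T$. So every equivariant map $\mathcal X_m\to V^t$ has a zero, and $\nu>t$. This matches the upper bound in (4). $\square$

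Table 1 lists some values. Two sets in the plane need exactly $m$ programs when $m$ is a power of 2. Three sets in $R^3$ need exactly $m$ when $m$ is a power of 3. Six sets need only one.

| Classes $k$ | Dimension $n$ | $m=k$ | $m=k^2$ | $m=k^3$ |
|---|---|---|---|---|
| 2 | 2 | 2 | 4 | 8 |
| 2 | 3 | 3 | 5 | 11 |
| 3 | 3 | 3 | 9 | 27 |
| 5 | 3 | 5 | 21 | 105 |
| 6 | 3 | 1 | 1 | 1 |
| 7 | 3 | 6 | 39 | 267 |

Table 1: Exact values of $\nu(k,n,m)$, from Theorems 2.3 and 3.2.

For two categories we can decide, for every $m$, whether one program suffices. The obstruction for odd $m$ is akin to the nonexistence of means on spheres [8]. We use the following case of the mod 2 torus theorem [9, 10].

**(F4)** For $d\ge2$, the sphere $S^d$ localized at 2 is not a homotopy-commutative $H$-space.

**Theorem 3.3 (Two Categories)** *Let $n\ge2$. Then $\nu(2,n,m)=1$ if and only if $m=1$, or $n=2$ and $m$ is odd.*

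**Proof.** Here $V\cong R^n$, and exchanging the labels acts as $-1$. For $m=1$, let $\varphi$ be the difference of the two points. For $n=2$, identify $R^2$ with $\mathbb C$ and take the resultant

$$\varphi(\mathcal A)=\prod_{a\in\mathcal A^1,\ b\in\mathcal A^2}(a-b).$$

It is nonzero because the sets are disjoint. Exchanging them multiplies it by $(-1)^{m^2}$, which is $-1$ for odd $m$.

Conversely, let $m\ge2$ and $d=n-1$, and suppose $\varphi:\mathcal X_m\to S^d$ changes sign when the labels are exchanged. The group $H^d(F(R^n,2m);\mathbb Z)$ is free, with one generator for each pair of points, pulled back by the direction of their difference [7]. Expand the pullback under $\varphi$ of the generator of $H^d(S^d;\mathbb Z)$ in this basis. Since $\varphi$ does not depend on the order within either set, all $m^2$ differences $a-b$ with $a\in\mathcal A^1$ and $b\in\mathcal A^2$ have the same coefficient $c$.

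Fix an $m$-point set $C$ of diameter less than 1. The self-map $z\mapsto\varphi(C+z,\,C-z)$ of $S^d$ has degree $m^2c$. It is an odd map, so its degree is odd by Borsuk's theorem. Hence $m$ and $c$ are both odd.

It remains to exclude $n\ge3$. Fix widely spaced points $b_1,\dots,b_m$ and a unit vector $z_0$. For $z_1,z_2\in S^d$, put

$$\theta(z_1,z_2)=\varphi\bigl(\{b_1+z_1,\ b_2+z_2,\ b_3+z_0,\dots,b_m+z_0\},\ \{b_1,\dots,b_m\}\bigr).$$

This map has degree $c$ in each variable. Interchange $b_1$ and $b_2$ along paths that keep all the $b_i$ at least 3 apart. Because the sets are unordered, this is a homotopy from $\theta(z_1,z_2)$ to $\theta(z_2,z_1)$.

After localization at 2, a map of degree $c$ is a homotopy equivalence. Precomposing both variables of $\theta$ with its inverse makes the localized sphere a homotopy-commutative $H$-space. By (F4), $d=1$. $\square$

Two questions remain open here. For prime powers $k\ge3$ and $m\ge2$, we have not decided whether one program suffices on $\mathcal X_m$ when $p\nmid m$, or when $p=2$, $m\equiv2\pmod4$ and $n<k$. We have also not closed the gap in (4) in general outside the cases of Theorem 3.2.
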